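# Optimality conditions and error bounds for almost all translates of a reverse quasiconvex program

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This paper studies global optimality tests, written with approximate normal sets, for minimizing a function $f$ on a set $C\subseteq\mathbb R^n$ under $m$ reverse quasiconvex constraints. For $m=1$ and continuous quasiconvex data, such a test was stated by Sisarat and Wangkeeree. Its sufficiency part needs a further hypothesis, and we identify the exact constraint qualification. We then show that, for almost every translation of the individual constraints, a version of the test based on strict level sets is sufficient with no assumption on $f$ or $C$ and no continuity of the constraints. It is necessary if $m=1$, or if $f$ is quasiconvex and $C$ is convex. If $f$ has finite oscillation $\omega$ on $C$, then for almost every translation there is a constant $L$ such that every feasible point passing the test with any tolerance $\delta$ is $L\delta$-optimal. For Gaussian translations of variance $\sigma^2$ we prove $\mathbb P(L>\lambda)\le 16\,m\,n^{1/4}\omega/(\sigma\lambda)$, and this order is optimal in $m$ and in $n$ separately. For one constraint translated uniformly over a convex body we obtain the best possible constant.

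*Mathematics Subject Classification.* 90C26, 90C31, 26B25, 52A40.

*Key words and phrases.* Reverse quasiconvex constraint, optimality condition, error bound, weak type inequality.

## 1. INTRODUCTION

Quasiconvexity allows many tools of convex analysis to be used in nonconvex optimization. A basic model is the reverse quasiconvex program
$$\min_{x\in\mathbb R^n}\{f(x): x\in C,\ g(x)\ge 0\},$$
in which the constraint removes the convex set $\{x:g(x)<0\}$ from $C$. The feasible set may be disconnected, so local information does not identify a global minimizer.

For convex data, global optimality conditions were developed by Tuy [15], Hiriart-Urruty [6], Strekalovsky [11] and Tseveendorj [14]. Suzuki [13] treated duality and necessary conditions for quasiconvex data. Building on Zălinescu [16], Sisarat and Wangkeeree [10, Theorem 3.2 and Corollary 3.2] stated that a feasible point $\bar x$ is a minimizer if and only if
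$$\tag{1.1} g(\bar x)=0,\qquad \partial^v_\epsilon g(\bar x)\subseteq N_\epsilon(\mathrm{lev}_\le(f,f(\bar x))\cap C,\bar x)\quad\forall\epsilon\ge0 .$$
They assume that $C$ is closed and convex, $f$ is continuous and essentially quasiconvex, $g$ is continuous and quasiconvex, $\mathrm{int}(\mathrm{lev}_=(g,0))=\emptyset$, and the reverse constraint raises the optimal value.

These assumptions make (1.1) necessary. They do not make it sufficient, even for convex data; see Example 3.1. The obstacle is the one that Tuy's regularity hypothesis excludes in the convex case. Exact criteria avoiding regularity are known for canonical DC programs [17], and exact set containment criteria with strict inequalities are known for quasiconvex systems [12]. El Maghri and Sellak [4] characterize approximate minimizers of reverse convex programs through an inclusion that must itself hold exactly. The effect of checking a test only up to a tolerance was studied by Bigi, Frangioni and Zhang [2], whose work is the closest to ours. For canonical DC programs, they give regularity-type conditions under which the error in the objective is at most proportional to the tolerance.

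Three questions arise. For which constraints does (1.1) characterize minimizers? How often is such a test correct when the hypotheses are dropped? Does it then remain reliable when it is verified only approximately?

Theorem 3.2 answers the first question by a necessary and sufficient constraint qualification. Theorem 3.1, our main result, answers the other two for $m$ constraints $g_i(x-a_i)\ge0$ with arbitrary quasiconvex $g_i$. For almost every $a=(a_1,\dots,a_m)$, a test that reduces to the inclusion in (1.1) in the setting of [10] is sufficient, whatever $f$ and $C$ are. If $f$ is bounded on $C$, it also gives a linear error bound for almost every $a$. The constant in that bound satisfies explicit tail estimates that depend on the data only through $m$, $n$ and the oscillation of $f$. To our knowledge these estimates are new even for one reverse convex constraint.

The proof moves each constraint along a normal direction and combines this with a covering argument in the spirit of F. Riesz's rising sun lemma. The order $n^{1/4}$ is that of the largest Gaussian surface area of a convex set, found by Ball [1] and Nazarov [8]. The use of normal rays and dilations comes from Nazarov's upper bound; we merge the two motions into one by passing to cones. Ball's theorem was applied to condition numbers of perturbed linear programs in [3]. It concerns one convex set, whereas we must control all level sets of $f$, all tolerances and several constraints at once.

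Section 2 collects notation and known facts. Section 3 contains the optimality conditions, the error bounds, their sharpness and the constraint qualification. Section 4 concludes.

## 2. PRELIMINARIES

We write $\mathbb B$ and $\mathbb S$ for the closed Euclidean unit ball and the unit sphere, $|X|$ for Lebesgue measure, $\mathcal H^{k-1}$ for Hausdorff measure, and $s_+:=\max\{s,0\}$. For $f:\mathbb R^n\to\mathbb R$ and a relation $*$, put $\mathrm{lev}_*(f,t):=\{x:f(x)*t\}$. The function $f$ is *quasiconvex* if all sets $\mathrm{lev}_\le(f,t)$, or equivalently all sets $\mathrm{lev}_<(f,t)$, are convex. A continuous quasiconvex $f$ is *essentially quasiconvex* if $f(x_1)<f(x_2)$ implies $f<f(x_2)$ on $]x_1,x_2[$.

For $X\subseteq\mathbb R^n$, $\bar x\in\mathbb R^n$ and $\epsilon\in\mathbb R$, let
$$N_\epsilon(X,\bar x):=\{u:\langle u,x-\bar x\rangle\le\epsilon\ \ \forall x\in X\},\qquad \partial^v_\epsilon g(\bar x):=N_\epsilon(\mathrm{lev}_\le(g,g(\bar x)),\bar x).$$
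We allow $\bar x\notin X$ and $\epsilon<0$.

**Lemma 2.1** ([16, Proposition 1]). *Let $g$ be continuous and quasiconvex, $K$ convex and $\bar x\in K$. Then $\partial^v_\epsilon g(\bar x)\subseteq N_\epsilon(K,\bar x)$ for all $\epsilon\ge0$ if and only if $g\le g(\bar x)$ on $K$.*

Let $G\subseteq\mathbb R^k$ be convex, with $\emptyset\ne G\ne\mathbb R^k$ and support function $h_G$. Its *oriented distance* is
$$d_G(x):=\max_{u\in\mathbb S}\big(\langle u,x\rangle-h_G(u)\big).$$
It equals $-\mathrm{dist}(x,\mathrm{bd}\,G)$ on $\mathrm{int}\,G$ and $\mathrm{dist}(x,G)$ elsewhere. In particular, $d_G\le0$ on $G$ and $d_G\ge0$ off $G$.

Let $\mathcal D_k$ be the class of convex $1$-Lipschitz functions on $\mathbb R^k$ that have a subgradient of norm one at every point. It contains all oriented distances. It is stable under adding constants and composing with isometries. If $u$ is a unit subgradient of $d\in\mathcal D_k$ at $y$, the subgradient and Lipschitz inequalities give
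$$\tag{2.1} d(y+su)=d(y)+s\quad\text{and}\quad u\in\partial d(y+su)\qquad\forall s\ge0.$$
Such a function is differentiable almost everywhere, and its gradient is continuous relative to the set where it exists [9, Theorem 25.5]. Since $\|\nabla d\|=1$ there, the coarea formula [5] gives
$$\tag{2.2} |X|=\int_{\mathbb R}\mathcal H^{k-1}(X\cap\{d=s\})\,ds\quad\text{for every Borel set }X.$$
We also use the standard fact that, for a convex body $W\subseteq\mathbb R^n$ and a function $q$ continuous on $W$,
$$\tag{2.3}\lim_{\rho\downarrow0}\frac1\rho\int_{\{-\rho<d_W<0\}}q=\int_{\mathrm{bd}\,W}q\,d\mathcal H^{n-1}.$$

Let $\gamma$ denote the standard Gaussian density on $\mathbb R^n$. The next result is needed only for sharpness.

**Theorem 2.1** (Nazarov [8]). *There is an absolute constant $c_0>0$ such that each $\mathbb R^n$ contains a convex body $W$ with $\int_{\mathrm{bd}\,W}\gamma\,d\mathcal H^{n-1}\ge c_0n^{1/4}$.*

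## 3. MAIN RESULTS

For $a=(a_1,\dots,a_m)\in(\mathbb R^n)^m$, we study the program
$$\tag{$\mathrm P_a$}\min_{x\in\mathbb R^n}\{f(x):x\in C,\ g_i(x-a_i)\ge0,\ i=1,\dots,m\}.$$
Unless stated otherwise, $f:\mathbb R^n\to\mathbb R$ and the nonempty set $C\subseteq\mathbb R^n$ are arbitrary. The functions $g_i:\mathbb R^n\to\mathbb R$ are quasiconvex. To exclude trivial constraints, we assume that $G_i:=\mathrm{lev}_<(g_i,0)$ is neither empty nor $\mathbb R^n$. Let $A(a)$ be the feasible set, and put
$$v(a):=\inf_{A(a)}f,\qquad d_i:=d_{G_i},\qquad S(\bar x):=C\cap\mathrm{lev}_<(f,f(\bar x)).$$

The optimality test with tolerance $\delta\ge0$ at $\bar x$ is the following condition.

**$(\mathrm O_\delta)$** Whenever $\epsilon_i\in\mathbb R$ and $u_i\in\mathbb S\cap N_{\epsilon_i}(G_i+a_i,\bar x)$ for $i=1,\dots,m$, there are $\theta_i\ge0$ with $\sum_i\theta_i=1$ such that
$$\sum_i\theta_iu_i\in N_{\delta+\sum_i\theta_i\epsilon_i}(S(\bar x),\bar x).$$

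For $m=1$ this says that $\mathbb S\cap N_\epsilon(G_1+a_1,\bar x)\subseteq N_{\epsilon+\delta}(S(\bar x),\bar x)$ for all $\epsilon$. Its relation to (1.1) is given in Corollary 3.1 and Remark 3.1.

We need three lemmas. The first is a routine separation argument of the kind used for set containments [7, 12].

**Lemma 3.1.** *Condition $(\mathrm O_\delta)$ implies*
$$\tag{3.1}\min_i d_i(x-a_i)\le\delta\qquad\forall x\in S(\bar x).$$
*The converse holds if $m=1$ or if $S(\bar x)$ is convex.*

*Proof.* Let $x\in S(\bar x)$. Choose $u_i\in\mathbb S$ attaining the maximum that defines $d_i(x-a_i)$, and set $\epsilon_i:=h_{G_i}(u_i)+\langle u_i,a_i-\bar x\rangle$. Then $u_i\in N_{\epsilon_i}(G_i+a_i,\bar x)$ and $d_i(x-a_i)=\langle u_i,x-\bar x\rangle-\epsilon_i$. Hence $(\mathrm O_\delta)$ gives $\sum_i\theta_id_i(x-a_i)\le\delta$, and (3.1) follows.

Conversely, assume (3.1), and let $u_i,\epsilon_i$ be as in $(\mathrm O_\delta)$. The affine functions $\alpha_i(x):=\langle u_i,x-\bar x\rangle-\epsilon_i$ satisfy $\alpha_i(x)\le d_i(x-a_i)$. Thus $\min_i\alpha_i\le\delta$ on $S(\bar x)$, which settles the case $m=1$. The case $S(\bar x)=\emptyset$ is trivial. If $S(\bar x)$ is nonempty and convex, its image under $(\alpha_1,\dots,\alpha_m)$ is a convex set disjoint from $]\delta,\infty[^m$. A nonzero functional separating the two sets can be taken with nonnegative coefficients $\theta_i$ of sum one. Then $\sum_i\theta_i\alpha_i\le\delta$ on $S(\bar x)$, as required. $\square$

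**Lemma 3.2.** *Let $d\in\mathcal D_k$ and $0\le r<\ell$. On the set $\Omega$ of points where $d$ is nonnegative and differentiable, define*
$$\Phi(y):=y+r\,(1-d(y)/\ell)_+\nabla d(y).$$
*Then $\|\Phi(y)-y\|\le r$ and $d(\Phi(y))\ge r$. Moreover, for every Borel function $p\ge0$,*
$$(1-r/\ell)\int_\Omega p(\Phi(y))\,dy\le\int_{\mathbb R^k}p.$$

*Proof.* The first inequality is clear. For $s\ge0$, put $\xi(s):=s+r(1-s/\ell)_+$. This function is piecewise linear, has slope at least $1-r/\ell$, and satisfies $\xi(0)=r$. By (2.1), $d(\Phi(y))=\xi(d(y))\ge r$.

On $\Omega\cap\{d=s\}$ we have $\Phi=\mathrm{id}+(\xi(s)-s)\nabla d$. Since $\nabla d$ is monotone, this restriction does not decrease distances. Therefore, for every Borel set $X$,
$$\mathcal H^{k-1}(\Phi^{-1}(X)\cap\{d=s\})\le\mathcal H^{k-1}(X\cap\{d=\xi(s)\}).$$
Integrating over $s\ge0$ and using (2.2) twice, we get $|\Phi^{-1}(X)|\le(1-r/\ell)^{-1}|X|$. This is the assertion for indicator functions, and the general case follows by monotone approximation. $\square$

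The main step is an estimate for finitely many points. A *finite system in dimension $k$* consists of numbers $t_1,\dots,t_J\in[0,T]$ and functions $d_{ij}\in\mathcal D_k$, where $i\le m$ and $j\le J$. For $y\in(\mathbb R^k)^m$, put $\varphi_j(y):=\min_id_{ij}(y_i)$. The *exceptional set* $E$ of the system consists of all $y$ for which there are $j$ and $t\in\,]t_j,T]$ such that
$$\tag{3.2}\varphi_j(y)\ge0,\qquad\text{and}\qquad\varphi_l(y)\le t-t_j\ \text{ for all $l$ with }t_l<t.$$
The set $E$ is $\sigma$-compact, since it is a finite union of projections of $\sigma$-compact sets of pairs $(y,t)$. Below, $\nabla_i$ is the gradient with respect to $y_i$.

**Lemma 3.3.** *Consider a finite system, a number $\ell>0$ and a $C^1$ probability density $q$ on $(\mathbb R^k)^m$. Let $p_1,\dots,p_m\ge0$ be Borel functions such that*
$$\tag{3.3}-\langle\nabla_iq(y),u\rangle\le p_i(y)$$
*whenever, for some $j$, we have $d_{ij}(y_i)\le\ell$ and $u\in\mathbb S\cap\partial d_{ij}(y_i)$. Then*
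$$\int_Eq\le T\Big(\frac{m+1}{\ell}+\sum_{i=1}^m\int p_i\Big).$$

*Proof.* Relabel so that $t_1\le\dots\le t_J$. If (3.2) holds for some $j$, it holds with the same $t$ for the least index $j$ satisfying $\varphi_j(y)\ge0$. Let $E_j$ be the set of $y\in E$ for which $j$ is this least index and each $d_{ij}$ is differentiable at $y_i$. These Borel sets are disjoint and cover $E$ up to a null set. By inner regularity, it suffices to bound $\sum_j\int_{H_j}q$ for arbitrary compact sets $H_j\subseteq E_j$.

For $0\le r<\ell$ and $y\in H_j$, define $\Phi_{j,r}(y)$ by applying the map of Lemma 3.2, with $d=d_{ij}$, to each component $y_i$. This is jointly continuous in $(r,y)$. Put
$$R_j(z):=\{r\in[0,\ell[\ :z\in\Phi_{j,r}(H_j)\}.$$
As $H_j$ is compact, the set $\{(r,z):r\in R_j(z)\}$ is closed in $[0,\ell[\,\times(\mathbb R^k)^m$. We claim that
$$\tag{3.4}\sum_j|R_j(z)|\le T\qquad\text{for every }z.$$

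Suppose that $z=\Phi_{j,r}(y)$ with $y\in H_j$, and that $r'\in R_l(z)$. Lemma 3.2 gives $\varphi_l(z)\ge r'$ and $\|z_i-y_i\|\le r$ for all $i$. Hence
$$\tag{3.5}r'-r\le\varphi_l(y).$$
If $l<j$, then $\varphi_l(y)<0$ and so $r'<r$. Thus the sets $R_1(z),\dots,R_J(z)$ are disjoint and ordered from left to right.

Take the least $j$ with $R_j(z)\ne\emptyset$, if there is one. Let $r:=\min R_j(z)$, choose $y\in H_j$ with $\Phi_{j,r}(y)=z$, and choose $t$ as in (3.2) for $y$ and $j$. By the ordering and (3.5), all sets $R_l(z)$ with $t_l<t$ lie in $[r,r+t-t_j]$. Their total measure is therefore at most $t-t_j$. Discard these indices, which include $j$, and repeat with the remaining ones. All remaining indices satisfy $t_l\ge t$, so the successive intervals $[t_j,t[$ are disjoint subsets of $[0,T]$. This proves (3.4).

Now put $p:=\frac{m+1}{\ell}q+\sum_ip_i$ and fix $y\in H_j$. The $i$-th component of $\Phi_{j,r}(y)$ is $y_i+r\chi_iu_i$, where
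$$u_i:=\nabla d_{ij}(y_i),\qquad \chi_i:=(1-d_{ij}(y_i)/\ell)_+\in[0,1].$$
If $\chi_i>0$, then (2.1) shows that along this path $d_{ij}\le\ell$ and $u_i$ remains a subgradient. By (3.3),
$$-\frac{d}{dr}\Big[(1-r/\ell)^{m+1}q(\Phi_{j,r}(y))\Big]\le(1-r/\ell)^mp(\Phi_{j,r}(y)).$$
Integration in $r$ gives
$$q(y)\le\int_0^\ell(1-r/\ell)^mp(\Phi_{j,r}(y))\,dr.$$
Integrate over $y\in H_j$. Apply Lemma 3.2 in each of the $m$ variables to the product of $p$ and the indicator of $\Phi_{j,r}(H_j)$. By Tonelli's theorem,
$$\int_{H_j}q\le\int_0^\ell\int_{\Phi_{j,r}(H_j)}p(z)\,dz\,dr=\int p(z)\,|R_j(z)|\,dz.$$
Summing over $j$ and using (3.4) completes the proof. $\square$

When $f$ is bounded on $C$, let $L(a)$ be the least number $L\ge0$ such that
$$\tag{3.6}f(\bar x)-v(a)\le L\,\delta\quad\text{for all $\delta\ge0$ and all $\bar x\in A(a)$ satisfying }(\mathrm O_\delta).$$
Put $L(a):=+\infty$ if there is no such number. Since no measurability is assumed of $f$ or $C$, probabilities of events involving $L$ are outer probabilities.

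**Theorem 3.1.** *Let $g_1,\dots,g_m$ be quasiconvex, with $\emptyset\neq G_i\neq\mathbb R^n$.*

*(i) Suppose that $m=1$, or that $C$ is convex and $f$ is quasiconvex. For every $a$, each minimizer of $(\mathrm P_a)$ satisfies $(\mathrm O_0)$.*

*(ii) Let $f$ and $C$ be arbitrary. For almost every $a\in(\mathbb R^n)^m$, each feasible point satisfying $(\mathrm O_0)$ is a minimizer of $(\mathrm P_a)$. If $m=1$, the remaining $a$ lie in the boundaries of countably many closed convex sets.*

*(iii) Suppose that $\omega:=\sup_Cf-\inf_Cf<\infty$. Then $L(a)<\infty$ for almost every $a$, and the following estimates hold for all $\lambda>0$.*

*If $a$ has a $C^1$ density $q$, then*
$$\tag{3.7}\mathbb P(L(a)>\lambda)\le\frac\omega\lambda\sum_{i=1}^m\int\|\nabla_iq\|.$$
*If the $a_i$ are independent and uniformly distributed on convex bodies $Q_i$, then*
$$\tag{3.8}\mathbb P(L(a)>\lambda)\le\frac\omega\lambda\sum_{i=1}^m\frac{\mathcal H^{n-1}(\mathrm{bd}\,Q_i)}{|Q_i|}.$$
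*If $a$ is Gaussian, with any mean and covariance $\sigma^2I$, $\sigma>0$, then*
$$\tag{3.9}\mathbb P(L(a)>\lambda)\le\frac{16\,m\,n^{1/4}\,\omega}{\sigma\lambda}.$$

*Proof.* (i) If $\bar x$ is a minimizer, every $x\in S(\bar x)$ is infeasible, so $x-a_i\in G_i$ for some $i$. Thus (3.1) holds with $\delta=0$, and Lemma 3.1 applies.

We prove (iii) in three steps and then deduce (ii).

*Step 1: reduction to finite systems.* Choose a sequence $(x_j)$ in $C$ such that the points $(x_j,f(x_j))$ are dense in the graph of $f|_C$. Put
$$T:=\omega/\lambda,\qquad t_j:=(f(x_j)-\inf\nolimits_Cf)/\lambda.$$
For $\eta>0$ and $J\in\mathbb N$, let $E^{J,\eta}$ be the exceptional set of the system formed by $t_1,\dots,t_J$ and the functions $d_{ij}(y):=d_i(x_j-y)+\eta$.

Suppose that $L(a)>\lambda$. Then there are $\delta\ge0$ and $\bar x,x\in A(a)$ such that $\bar x$ satisfies $(\mathrm O_\delta)$ and $f(\bar x)-f(x)>\lambda\delta$. Take any $\eta>0$ with $f(\bar x)-f(x)>\lambda(\delta+2\eta)$. Choose $j$ with $\|x_j-x\|\le\eta$ and $f(x_j)\le f(x)+\lambda\eta$.

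Feasibility of $x$ gives $\varphi_j(a)\ge0$. The number $t:=(f(\bar x)-\inf_Cf)/\lambda$ satisfies $t\le T$ and $t-t_j>\delta+\eta$. If $t_l<t$, then $x_l\in S(\bar x)$, and Lemma 3.1 gives $\varphi_l(a)\le\delta+\eta$. Hence $a\in E^{J,\eta}$ for all $J\ge j$. Consequently,
$$\{L>\lambda\}\subseteq\liminf_{s\to\infty}\ \liminf_{J\to\infty}E^{J,1/s}\qquad(s\in\mathbb N).$$
By Fatou's lemma, it suffices to prove (3.7)–(3.9) with $\{L>\lambda\}$ replaced by the exceptional set $E$ of an arbitrary finite system in dimension $n$, and with $\omega/\lambda$ replaced by $T$.

*Step 2: proof of (3.7) and (3.8).* Apply Lemma 3.3 with $p_i:=\|\nabla_iq\|$ and let $\ell\to\infty$. This gives $\int_Eq\le T\sum_i\int\|\nabla_iq\|$, and hence (3.7).

For (3.8), let $q_i$ be a mollification of the uniform density on $Q_i$. Convolution with a probability density does not increase total variation, so
$$\int\|\nabla q_i\|\le\mathcal H^{n-1}(\mathrm{bd}\,Q_i)/|Q_i|.$$
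Apply the preceding bound to $q(y)=\prod_iq_i(y_i)$, and pass to the limit in $L^1$ as the mollification radius tends to zero.

*Step 3: proof of (3.9).* Let $\bar a$ be the mean. Replace $d_{ij}(y)$ by $d_{ij}(\bar a_i+\sigma y)/\sigma$, and divide $t_j$ and $T$ by $\sigma$. We may thus assume that $a$ is standard Gaussian. Step 2 would give only the order $\sqrt n$, so we lift the system to dimension $n+1$.

Put $\beta:=2n^{1/4}$. For $d\in\mathcal D_n$, let $V_d$ be the closure of the set of unit vectors
$$\frac{(u,-c/\beta)}{\sqrt{1+c^2/\beta^2}},\qquad\text{where }u\in\mathbb S,\ c\in\mathbb R,\ \langle u,\cdot\rangle-c\le d.$$
Define $\tilde d(w):=\max_{\nu\in V_d}\langle\nu,w\rangle$. This function belongs to $\mathcal D_{n+1}$ and is positively homogeneous. For $0<\tau\le1$,
$$\tilde d(\tau y,\beta\tau)=\sup_{u,c}\frac{\tau(\langle u,y\rangle-c)}{\sqrt{1+c^2/\beta^2}}\le d(y)_+ .$$
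Some admissible pair $(u,c)$ satisfies $\langle u,y\rangle-c=d(y)$. Hence $d(y)\ge0$ implies $\tilde d(\tau y,\beta\tau)\ge0$.

Let $\tilde E$ be the exceptional set of the system $(t_j,\tilde d_{ij})$. Since $t-t_j>0$ in (3.2), the last two observations show that
$$\tag{3.10}a\in E,\quad 0<\tau_1,\dots,\tau_m\le1\quad\Longrightarrow\quad(\tau_ia_i,\beta\tau_i)_{i\le m}\in\tilde E.$$

Let $\psi(\tau):=4\sin^2(2\pi\tau)$ on $[\frac12,1]$, and $\psi:=0$ elsewhere. This is a $C^1$ probability density with $\int|\psi'|=8$. Take independent $\tau_i$ with density $\psi$, independent of $a$. The vectors $(\tau_ia_i,\beta\tau_i)$ are independent. Their common density $q_0$ is $C^1$ and is given by
$$q_0(w)=\beta^{-1}\tau^{-n}\gamma(y)\psi(\tau)\qquad\text{for }w=(\tau y,\beta\tau),\ \tfrac12\le\tau\le1,$$
and by $q_0=0$ elsewhere.

Take such a point $w$. Suppose that $\tilde d_{ij}(w)\le1$ and that $\nu=(\nu',\nu'')\in\mathbb R^n\times\mathbb R$ is a unit subgradient of $\tilde d_{ij}$ at $w$. Homogeneity gives $\langle\nu,w\rangle=\tilde d_{ij}(w)\le1$, and so
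$$\langle\nu',y\rangle\le1/\tau-\beta\nu''\le2+\beta.$$
Differentiating $q_0$, we obtain
$$\begin{aligned}-\langle\nabla q_0(w),\nu\rangle&=\frac{\gamma(y)}{\beta\tau^n}\Big[\psi(\tau)\frac{\langle\nu',y\rangle}{\tau}-\frac{\nu''}{\beta}\Big(\psi(\tau)\frac{\|y\|^2-n}{\tau}+\psi'(\tau)\Big)\Big]\\&\le\frac{\gamma(y)}{\beta\tau^n}\Big[(2\beta+4)\psi(\tau)+\frac{2\psi(\tau)\big|\|y\|^2-n\big|+|\psi'(\tau)|}{\beta}\Big]=:p_0(w).\end{aligned}$$
At all other points $\nabla q_0=0$, and we put $p_0:=0$ there. We have $dw=\beta\tau^n\,dy\,d\tau$, and $\|y\|^2$ has mean $n$ and variance $2n$ under $\gamma$. Therefore
$$\int p_0\le2\beta+4+\frac{2\sqrt{2n}+8}{\beta}\le(12+\sqrt2)\,n^{1/4}.$$

Apply Lemma 3.3 to the lifted system with
$$\ell=1,\qquad q(w)=\prod_iq_0(w_i),\qquad p_i(w)=p_0(w_i)\prod_{l\ne i}q_0(w_l).$$
Together with (3.10), this gives
$$\mathbb P(a\in E)\le\int_{\tilde E}q\le T\big(m+1+(12+\sqrt2)\,m\,n^{1/4}\big)\le16\,m\,n^{1/4}\,T.$$
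This proves (3.9). Letting $\lambda\to\infty$ shows that $L<\infty$ almost everywhere.

(ii) Replacing $f$ by $\arctan f$ changes neither the minimizers nor the sets $S(\bar x)$. The first assertion therefore follows from (iii) and (3.6) with $\delta=0$.

Now let $m=1$. For rational $t$, consider the closed convex set
$$W_t:=\{b\in\mathbb R^n:d_1(x'-b)\le0\ \ \forall x'\in C\cap\mathrm{lev}_<(f,t)\}.$$
Suppose that $\bar x\in A(a)$ satisfies $(\mathrm O_0)$ but is not a minimizer. Choose $x\in A(a)$ and a rational $t$ with $f(x)<t<f(\bar x)$. Lemma 3.1 gives $a\in W_t$, and feasibility of $x$ then gives $d_1(x-a)=0$. If $u$ is a unit subgradient of $d_1$ at $x-a$, then (2.1) shows that $a-su\notin W_t$ for all $s>0$. Thus $a\in\mathrm{bd}\,W_t$. $\square$

We next state the result in terms of the subdifferentials used in [10].

**Corollary 3.1.** *Let $m=1$, and let $g=g_1$ be continuous and quasiconvex with $\mathrm{int}(\mathrm{lev}_=(g,0))=\emptyset$. Put $g_a:=g(\cdot-a)$. Let $f$ and $C$ be arbitrary, and consider, for $\bar x\in C$, the condition*
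$$\tag{3.11}g_a(\bar x)=0,\qquad\mathbb S\cap\partial^v_\epsilon g_a(\bar x)\subseteq N_{\epsilon+\delta}(\mathrm{lev}_\le(f,f(\bar x))\cap C,\bar x)\quad\forall\epsilon\ge0.$$
*For all $a$ outside the boundaries of countably many closed convex sets, (3.11) with $\delta=0$ implies that $\bar x$ is a minimizer of $(\mathrm P_a)$. If $f$ is bounded on $C$, then for almost every $a$ and all $\delta\ge0$, condition (3.11) implies $f(\bar x)-v(a)\le L(a)\delta$, where $L$ satisfies (3.7)–(3.9).*

*Proof.* The convex set $D:=\mathrm{lev}_\le(g,0)$ contains the nonempty open set $G_1$. The open set $\mathrm{int}\,D\setminus\mathrm{cl}\,G_1$ lies in $\mathrm{lev}_=(g,0)$, so it is empty. Hence $D=\mathrm{cl}\,G_1$. When $g_a(\bar x)=0$, it follows that $N_\epsilon(G_1+a,\bar x)$ is empty for $\epsilon<0$ and equals $\partial^v_\epsilon g_a(\bar x)$ for $\epsilon\ge0$. Since $S(\bar x)\subseteq\mathrm{lev}_\le(f,f(\bar x))\cap C$, condition (3.11) implies $(\mathrm O_\delta)$. Now apply Theorem 3.1. $\square$

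For $m=1$ and $a=0$, write $g:=g_1$ and $A:=A(0)$. The standing assumption of [10] is:

**(A)** some $x_0\in C$ satisfies $g(x_0)<0$ and $f(x_0)<\inf_Af$.

**Remark 3.1.** For $a=0$ and $\delta=0$, condition (3.11) is (1.1), by rescaling $u$ and $\epsilon$. Under the hypotheses of [10] and for feasible $\bar x$, moving along segments towards $x_0$ shows that $\mathrm{cl}\,S(\bar x)=\mathrm{lev}_\le(f,f(\bar x))\cap C$. In that setting, therefore, $(\mathrm O_0)$ and (1.1) are equivalent at feasible points with $g(\bar x)=0$.

The exceptional set in Theorem 3.1(ii) cannot be removed, even under all those hypotheses.

**Example 3.1.** Let $n=m=1$, $C:=[-1,3]$, $f(x):=|x|$ and $g(x):=(x+1)(x-2)$. Then $A=\{-1\}\cup[2,3]$, Assumption (A) holds with $x_0=0$, and $\mathrm{lev}_=(g,0)=\{-1,2\}$. At $\bar x:=2$,
$$\mathrm{lev}_\le(f,f(\bar x))\cap C=[-1,2]=\mathrm{lev}_\le(g,0),$$
so (1.1) holds. Yet $f(-1)<f(\bar x)$. Thus [10, Theorem 3.2(ii)] fails as stated. Its proof separates a point strictly from the open set $\mathrm{lev}_<(g,0)$, which is impossible in the form used there when the point lies on the boundary.

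For $0<a<1$, we have $v(a)=1-a$. The feasible point $\bar x=2+a$ satisfies $(\mathrm O_\delta)$ with $\delta=a$, by Lemma 3.1. Hence $L(a)\ge1/a$. So the rate $1/\lambda$ in Theorem 3.1 cannot be improved even for a fixed convex problem, and $L$ can have infinite expectation.

The constants are also sharp, in the following sense.

**Proposition 3.1.** *Fix $m$, $n$ and a distribution of $a$. Suppose that $\mathbb P(L>\lambda)\le\kappa\,\omega/\lambda$ for all $\lambda>0$ and all programs with convex $f,g_1,\dots,g_m$ and compact convex $C$.*

*(i) If $m=1$ and $a$ is uniform on a convex body $Q$, then $\kappa\ge\mathcal H^{n-1}(\mathrm{bd}\,Q)/|Q|$.*

*(ii) If $a$ is standard Gaussian, then $\kappa\ge\max\{m/3,\ c_0n^{1/4}/2\}$.*

*Proof.* Let $W_1,\dots,W_m$ be closed convex proper subsets of $\mathbb R^n$ with nonempty interiors. For $\rho>0$, take
$$C:=\rho\mathbb B,\qquad f(x):=\|x\|/\rho,\qquad g_i(x):=d_{W_i}(-x).$$
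Then $\omega=1$ and $d_i=g_i$.

Suppose that $d_{W_i}(a_i)=-s$ with $0<s<\rho$ for one index $i$, and that $d_{W_l}(a_l)>\rho$ for all $l\neq i$. The constraints with $l\ne i$ then hold throughout $C$. Let $u$ be a unit subgradient of $d_{W_i}$ at $a_i$. By (2.1), both $-su$ and $\bar x:=-\rho u$ are feasible, so $f(\bar x)-v(a)\ge(\rho-s)/\rho$. On the other hand, $d_i(x-a_i)\le\rho-s$ on $C$, so $\bar x$ satisfies $(\mathrm O_{\rho-s})$ by Lemma 3.1. Hence $L(a)\ge1/\rho$.

The events just described are disjoint for different $i$. Letting $\lambda\uparrow1/\rho$ and then $\rho\downarrow0$, we obtain
$$\kappa\ge\sum_i\pi_i\prod_{l\ne i}\mathbb P(a_l\notin W_l),\qquad\pi_i:=\liminf_{\rho\downarrow0}\frac{\mathbb P(-\rho<d_{W_i}(a_i)<0)}{\rho}.$$

For (i), take $W_1=Q$ and use (2.3).

For (ii), first let each $W_i$ be a slab of width $1/m$ centred at the origin. Then $\mathbb P(a_l\in W_l)\le1/(2m)$, so each product is at least $1/2$. Also $\pi_i\ge2(2\pi)^{-1/2}e^{-1/8}>2/3$. This gives $\kappa\ge m/3$. Next take $W_1$ from Theorem 2.1 and keep the other slabs. By (2.3), the first summand is at least $c_0n^{1/4}/2$. $\square$

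For convex objectives, the error bound has a converse.

**Corollary 3.2.** *Let $f$ be convex and let $C$ be bounded and convex. For $\bar x\in A(a)$, let $\delta(\bar x)$ be the least $\delta\ge0$ for which $(\mathrm O_\delta)$ holds. For almost every $a$ with $v(a)>\inf_Cf$, and all $\bar x\in A(a)$,*
$$\frac{v(a)-\inf_Cf}{\mathrm{diam}\,C}\,\delta(\bar x)\le f(\bar x)-v(a)\le L(a)\,\delta(\bar x).$$

*Proof.* By Lemma 3.1, $\delta(\bar x)$ exists and is the least $\delta\ge0$ satisfying (3.1). The right inequality follows from Theorem 3.1(iii).

For the left one, let $x\in S(\bar x)$ satisfy $\rho:=\min_id_i(x-a_i)>0$. All points of $C$ at distance less than $\rho$ from $x$ are feasible. Take $x_0\in C$ with $f(x_0)<v(a)$, so that $\|x-x_0\|\ge\rho$. For $0<s<\rho$, apply convexity at the point of $[x,x_0]$ at distance $s$ from $x$:
$$v(a)\le f(x)-\frac{s\,(f(x)-f(x_0))}{\|x-x_0\|}\le f(\bar x)-\frac{s\,(v(a)-f(x_0))}{\mathrm{diam}\,C}.$$
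Let $s\uparrow\rho$ and $f(x_0)\downarrow\inf_Cf$, and take the supremum over $x$. $\square$

Finally, we return to one fixed constraint, with $m=1$ and $a=0$, and determine exactly when (1.1) characterizes minimizers. Put $Z:=C\cap\mathrm{lev}_=(g,0)$, and consider the qualification:

**(Q)** either $Z$ is a singleton, or no point of $Z$ is a local maximizer of $g$ on $C$.

The second alternative is a regularity condition of Tuy's type [15], and its sufficiency follows the classical argument. The main content of the next theorem is the converse.

**Theorem 3.2.** *Let $g$ be continuous and quasiconvex, and let $C$ be a closed convex set meeting both $\mathrm{lev}_<(g,0)$ and $\mathrm{lev}_\ge(g,0)$. The following are equivalent.*

*(a) Condition (Q) holds.*

*(b) For every continuous essentially quasiconvex $f$ satisfying (A), a feasible point is a minimizer of $(\mathrm P_0)$ if and only if it satisfies (1.1).*

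*(c) For every coercive convex $f$ satisfying (A), each feasible point satisfying (1.1) is a minimizer of $(\mathrm P_0)$.*

*Proof.* Put $G:=\mathrm{lev}_<(g,0)$ and $D:=\mathrm{lev}_\le(g,0)$. For feasible $\bar x$, put $K:=\mathrm{lev}_\le(f,f(\bar x))\cap C$. By Lemma 2.1, condition (1.1) is equivalent to $K\subseteq D$.

(a)⇒(b). Necessity is proved as in [10]. Suppose that $\bar x$ is a minimizer and $x\in K\setminus D$. Then $x$ is feasible, so $f(x_0)<f(x)$. Points of $]x_0,x[$ near $x$ are feasible and have value less than $f(x)\le f(\bar x)$, a contradiction.

Conversely, suppose that $K\subseteq D$ and that some $x\in A$ has $f(x)<f(\bar x)$. By continuity of $f$, a neighbourhood of $x$ in $C$ lies in $K$. Thus $x\in Z$, and $x$ is a local maximizer of $g$ on $C$. Since $\bar x\in Z\setminus\{x\}$, this contradicts (Q).

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that (Q) fails. Then some $x\in Z$ is a local maximizer of $g$ on $C$, and $Z\ne\{x\}$. We shall find $z\in Z$, $x_0\in C\cap G$ and $r>0$ such that, possibly after changing $x$ within $Z$, the sets
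$$M_0:=[x_0,x]+r\mathbb B,\qquad M:=\mathrm{conv}(M_0\cup\{z\})$$
satisfy
$$\tag{3.12}z\notin M_0,\qquad M\cap C\subseteq D.$$

*Case 1: $x$ is not isolated in $Z$.* Take an open ball $U$ about $x$ with $U\cap C\subseteq D$. Choose $z\in Z\cap U$ with $z\ne x$, and any $x_0\in C\cap G$. Exchanging $x$ and $z$ if necessary, we may assume that $z\notin[x_0,x]$.

Since $x_0\in\mathrm{int}\,D$, the compact set $\Theta:=\mathrm{conv}\{x_0,x,z\}$ lies in the open set $U\cup\mathrm{int}\,D$. For small $r$, we therefore have $z\notin M_0$ and $M\subseteq\Theta+r\mathbb B\subseteq U\cup\mathrm{int}\,D$. This gives (3.12).

*Case 2: $x$ is isolated in $Z$.* Let $z$ be a point of the closed set $Z\setminus\{x\}$ nearest to $x$. The segment $]x,z[$ lies in $C\cap D$ and misses $Z$, so it lies in $G$. Let $x_0$ be its midpoint. For small $r$, compactness of $[x_0,x]$ gives
$$z\notin M_0,\qquad M_0\cap C\subseteq D,\qquad x_0+r\mathbb B\subseteq G.$$

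Every point of $M$ has the form $y'+(1-s)rb$, where $b\in\mathbb B$, $s\in[0,1]$ and $y'=(1-s)y+sz$ with $y\in[x,x_0]$. If $y'\in[x,x_0]$, the point lies in $M_0$. Otherwise $y'=(1-s')x_0+s'z$ with $1-s'\ge1-s$, and the point lies in $\mathrm{conv}((x_0+r\mathbb B)\cup\{z\})\subseteq D$. Again (3.12) holds.

In both cases, $M$ is a convex body containing $x_0$ and $x$ in its interior. Strict separation of $z$ from $M_0$ shows that $z\in\mathrm{bd}\,M$. Define
$$f(y):=\inf\{t>0:y-x_0\in t(M-x_0)\}.$$
This function is finite, convex and coercive, and it vanishes only at $x_0$. Since $A$ is closed and $x_0\notin A$, Assumption (A) holds. Moreover, $f(x)<1=f(z)$ and $\mathrm{lev}_\le(f,f(z))=M$. By (3.12), the feasible point $z$ satisfies (1.1), although it is not a minimizer. Hence (c) fails. $\square$

**Remark 3.2.** If $C=\mathbb R^n$ and $\mathrm{int}(\mathrm{lev}_=(g,0))=\emptyset$, then $\mathrm{int}\,D=G$ and (Q) holds. Thus [10, Corollary 3.3] is unaffected by Example 3.1.

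Condition (Q) also follows from Assumption (B) of [10], which requires $\partial^v_0g(x)\not\subseteq N_0(C,x)$ for all $x\in Z$. Indeed, at a local maximizer $x\in Z$, a neighbourhood of $x$ in $C$ lies in $D$, so $N_0(D,x)\subseteq N_0(C,x)$. The implication is strict. For $C=\{(s,t):t\le0\}$ and $g(s,t)=s^2+t$, condition (Q) holds while (B) fails at the origin.

## 4. CONCLUSIONS

For a fixed continuous reverse quasiconvex constraint on a closed convex set, condition (1.1) characterizes minimizers for all continuous essentially quasiconvex objectives satisfying (A) exactly when (Q) holds. For almost every translation of finitely many reverse quasiconvex constraints, the test $(\mathrm O_0)$ is sufficient without any qualification and without assumptions on $f$ or $C$. When $f$ is bounded on $C$, its inexact form bounds the optimality gap linearly in the tolerance, with the tail estimates (3.7)–(3.9). The constant in (3.8) is optimal for one constraint, and the order in (3.9) is optimal in $m$ and in $n$ separately. We have not determined the optimal order when $m$ and $n$ grow together.
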